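\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}\rule{2mm}{2mm}\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\hspace*{\fill}\rule{2mm}{2mm}\medskip}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{A Lower Bound for Deterministic Distributed Scheduling\\ in Heavily Loaded Packet Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider packet scheduling in the Adversarial Queueing Model, with window $w$, rate $1-\ve$, packet paths of at most $d$ links, and a network of $m$ links. A randomized distributed protocol achieves delay $poly(w,d,1/\ve,\log m)$ with high probability. The deterministic distributed protocol of Andrews, Fern\'andez, Goel and Zhang pays an extra factor of $m$.

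We prove that no deterministic distributed protocol attains the randomized bound. For every $c$ there is a $\beta>0$ such that no such protocol guarantees delay $O\big((wd/\ve)^c\,2^{\beta\sqrt{\log m}}\big)$. Here {\em distributed} means that nodes exchange information only through the headers of data packets. The nodes may know the network, the time and the entire path of each packet they see, and they may use unlimited memory and headers of unlimited size. Our hard instances are heavily loaded: $\ve$ tends to $0$ as the network grows, and $w$ and $d$ are fixed powers of $1/\ve$.
\end{abstract}

\section{Introduction}

When several packets wait for one link, a {\em scheduling protocol} chooses which of them goes first. The Adversarial Queueing Model~\cite{BKRSW,AAFKLL} measures such protocols by their worst-case behavior. An adversary injects packets over time and gives each of them a simple path. A link carries one packet per step. The injections are $(w,r)$-{\em admissible} if, for every link and every interval of $t\ge w$ steps, at most $rt$ of the packets injected during the interval need that link. We write $\ve=1-r$, we let $d$ bound the number of links on the path of a packet, and we let $m$ be the number of links in the network.

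Three delay bounds for distributed protocols form the background to this paper. Longest-In-System is deterministic and has delay $O(w/\ve^{d})$~\cite{AAFKLL}. A randomized protocol from the same paper has delay $poly(w,d,1/\ve,\log m)$ with high probability. Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} obtained a deterministic protocol with delay
$$
O\left(w+\frac{dm}{\ve^4}\log\frac m\ve\right).
$$
They point out that the randomized protocol can be derandomized centrally, and that a distributed derandomization appears difficult. Their own protocol lets each source check a success condition by itself, and this costs the factor $m$. Since $m$ may be far larger than the other parameters, one would like to know whether a better idea could recover the logarithmic dependence. We show that it cannot.

\subsection{A Lower Bound for Deterministic Distributed Protocols}

\paragraph{The protocols we consider.}
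A protocol consists of one program for each node. The programs may depend on the network and on $w$, $\ve$ and $d$. The header of a packet contains its injection time, its entire path, and any amount of further data written by the nodes it has visited. At each step a node decides which waiting packet, if any, to send on each outgoing link, and what to write in its header. The protocol is {\em deterministic and distributed} if these decisions are a function of the time and of the history of the packets that have been injected at the node or have reached it. There are no separate control messages. Longest-In-System and the scheduling protocol of~\cite{AFGZ} are both of this kind. A packet injected at step $s$ may move from step $s$ on. If it crosses its last link at step $t$, its delay is $t+1-s$.

\paragraph{Our result.}
\begin{theorem}\label{t:main}
For every integer $\kappa\ge1$ there is a constant $C_\kappa$ such that, for every sufficiently large power $n$ of $8$, some network with at most $2^{C_\kappa\log^2 n}$ links has the following property. For every deterministic distributed protocol on this network there are $(n^3,1-1/n)$-admissible injections, made during the first $n^{\kappa+3}$ steps along simple paths of at most $n^6$ links, under which some packet has delay greater than $n^\kappa$.
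\end{theorem}

For these parameters $w$, $d$, $1/\ve$ and $\log m$ are all at most $n^6$. The randomized bound is therefore a fixed power of $n$, whereas $\kappa$ is arbitrary.

\begin{corollary}\label{c:main}
For every $c>0$ there is a $\beta>0$ such that no deterministic distributed protocol guarantees delay $O\big((wd/\ve)^c\,2^{\beta\sqrt{\log m}}\big)$ for all networks and all $w$, $d$ and $\ve$. In particular, none guarantees delay $poly(w,d,1/\ve,\log m)$. The same holds for randomized distributed protocols that must meet the bound with probability one.
\end{corollary}

The corollary concerns bounds that are polynomial in $1/\ve$, as the randomized bound and the bound of~\cite{AFGZ} are. We prove no lower bound for a fixed rate.

\paragraph{Outline of the argument.}
There are two obstacles. The first is the size of the network. A natural attack builds a tree of gadgets, each of which collects late packets from independent copies of the previous gadget. Such a tree has logarithmic depth, and on an acyclic network the delay of Longest-In-System is only linear in the depth~\cite{AR}. We must therefore make late packets {\em reproduce}: they have to pass their lateness to a larger number of packets that have traveled less far. The protocol may resist by putting all the waiting on a few packets. Section~\ref{s:strategy} overcomes this with a recursion over time scales and a logarithmic potential.

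The second obstacle is that a path is fixed at injection and is visible to the protocol. The adversary would like to bring together the packets that turn out to be late, but the protocol can decide which packets are late by reading their paths. Section~\ref{s:implement} solves this circular problem. We choose paths that look uniformly random to each group of interacting packets, and that nevertheless send every packet to a link suited to its lateness. Section~\ref{s:game} describes the game that connects the two parts.

\paragraph{Relation to previous work.}
The closest lower bounds are those of Andrews and Zhang~\cite{AZ}. They show that the delay is superpolynomial in the path length for a class of deterministic distributed protocols that contains Longest-In-System. Using old packets to hold up new ones is a standard device in such constructions and in proofs of instability~\cite{AAFKLL,AFGZ}. For a fixed set of packets, Leighton, Maggs and Rao~\cite{LMR} gave a lower bound for deterministic {\em nonpredictive} rules, which ignore the remaining path of a packet. To our knowledge, no earlier result excluded the randomized bound for all deterministic distributed protocols.

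\subsection{Other Related Work}

A fixed set of packets can be scheduled centrally in time proportional to congestion plus dilation~\cite{LMR}. Haeupler, Patel, Roeyskoe, Stein and Zuzic~\cite{HPRSZ} come within polylogarithmic factors of this with deterministic local rules, provided that the paths come from a known set of polynomial size. Their result is compatible with ours. In our setting the paths are arbitrary, and packets arrive continually at nearly the full link rate, so a polylogarithmic loss of throughput cannot be afforded.

\section{A Game on Cohorts of Packets}\label{s:game}

Fix $\kappa$. From now on a {\em constant} is a number that depends only on $\kappa$, and $K$ is a sufficiently large integer. Let
$$
n=8^K,\qquad \ve=1/n,\qquad w=n^3,\qquad \Delta=n^\kappa,\qquad U=n^{\kappa+2},\qquad S=nU .
$$
Let $s$ be uniform on $\{0,\dots,S-1\}$. A {\em profile} is an integer random variable $X\ge s$ that is distributed jointly with $s$. One should think of $s$ as the injection time of a random packet, and of $X$ as a time before which it cannot cross its next link.

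A {\em cohort} is a triple $(X,N,t)$. Here $X$ is a profile, the {\em count} $N$ is a power of two, and $t$ is the {\em depth}. The count will be the number of packets with each injection time. The depth will measure both how much of their paths the packets have used and how many packets they have interacted with. The adversary starts with one cohort $(s,N_0,0)$ and has three kinds of moves.

\begin{itemize}
\item {\em Split.} Replace $(X,N,t)$ by two copies of $(X,N/2,t)$.
\item {\em Advance.} Replace $(X,N,t)$ by $(X+2,N,t+1)$.
\item {\em Collide.} Take two cohorts $(X,N,t)$ and $(Y,N,t')$, any joint distribution of $(s,X,Y)$ consistent with their profiles, and an even integer $V$ with $2\le V\le U$. Put
$$
a=\E\big[(X-Y)\,\one\{0<X-Y\le V/2\}\big].
$$
The opponent must answer with distributions of $(s,X,X')$ and $(s,Y,Y')$ such that $X\le X'\le\max(X,s+\Delta)$, $Y\le Y'\le\max(Y,s+\Delta)$, and
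\begin{equation}\label{eq:collide}
\E\min(X'-X,V)+\E\min(Y'-Y,V)\ \ge\ a/2-8\ve V .
\end{equation}
The adversary then replaces the two cohorts by one of
$$
(X',N,t+1),\qquad (Y',N,t'+1),\qquad (W,2N,\max(t,t')+1),
$$
where the {\em mixture} $W$ equals $X'$ or $Y'$ according to an independent fair coin.
\end{itemize}
Inequality~(\ref{eq:collide}) expresses that a queue forms when late packets meet packets that were injected after them. Notice that a cohort kept alone does not inherit the depth of the other cohort. Notice also that a profile of depth $t$ satisfies $X\le s+\Delta+2t$. All our depths will be at most $\Delta/2$, so that
\begin{equation}\label{eq:range}
s\le X\le s+2\Delta .
\end{equation}

Call a play $C$-{\em bounded} if it has at most $n^C$ moves, all depths are at most $CK$, and all counts are at least $N_0/n^C$. We prove the following two theorems.

\begin{theorem}\label{t:game}
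There is an integer constant $C$ such that, for every power of two $N_0\ge n^C$, the adversary can force a $C$-bounded play that ends in a collision with no legal answer.
\end{theorem}

\begin{theorem}\label{t:implement}
For every integer constant $C$ there are a power of two $N_0\ge n^C$ and a network with $2^{O(K^2)}$ links for which the following holds. Suppose that a deterministic distributed protocol keeps every delay at most $\Delta$ under all $(w,1-\ve)$-admissible injections made during steps $0,\dots,S-1$ along simple paths of at most $n^6$ links. Then the opponent can answer every collision in every $C$-bounded play.
\end{theorem}

\begin{proofof}{Theorem~\ref{t:main} and Corollary~\ref{c:main}}
Take $C$ from Theorem~\ref{t:game}. The protocol supposed in Theorem~\ref{t:implement} then cannot exist, which is Theorem~\ref{t:main}.

For the corollary let $\kappa=\lceil10c\rceil+2$ and $\beta=C_\kappa^{-1/2}$. With $d=n^6$ we have $wd/\ve=n^{10}$ and $2^{\beta\sqrt{\log m}}\le n$, so the proposed bound is $O(n^{\kappa-1})$. Finally, the network has only finitely many admissible injection patterns within $S$ steps. If a randomized protocol meets the bound on each of them with probability one, then some outcome of its coins meets it on all of them. Fixing this outcome gives a deterministic protocol.
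\end{proofof}

\section{A Winning Strategy for the Adversary}\label{s:strategy}

Throughout this section we suppose that the opponent answers every collision, and we derive a contradiction. We will often have two joint distributions that agree on some common variables. Unless we say otherwise, we join them by making them conditionally independent given those variables.

\subsection{The Potential}

Let $\Lambda=8^{\kappa+1}$ and $v_j=\Lambda^j$, so that $v_K=n\Delta$. For a random variable $x$ with values in $[0,2\Delta]$ define
$$
f_j(x)=\ln(1+x/v_j),\qquad \phi_j(x)=\E f_j(x),\qquad \sigma_k(x)=\max_{j\ge k}2^j\phi_j(x).
$$
If $j\ge K$ then $x\le v_j$, and so $f_{j+1}(x)\le x/(\Lambda v_j)\le f_j(x)/2$. Hence for $k\le K$ the maximum is attained at some $j\in[k,K]$.

We measure lateness relative to a {\em baseline} profile $B$. When we write $X\ge B$, we mean that $X$ is given jointly with $(s,B)$ and is never smaller than $B$. All moves preserve this relation. For the next four lemmas fix $B$, a scale $j\le K$ and a number $\eta\ge4^{-K}$. Thus $\ve/\eta\le2^{-K}$. A profile $X\ge B$ is {\em tame} if
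$$
\phi_i(X-B)\le2^{j-i}\eta\qquad\mbox{for all }i\ge j.
$$
Its {\em value} is $\val(X)=\phi_j(X-B)/\eta$, which lies in $[0,1]$ if $X$ is tame. The constants in these lemmas do not depend on $B$, $j$ or $\eta$.

\begin{lemma}\label{l:tail}
For every constant $\theta>0$ there is an integer constant $J\ge1$ such that, if $X$ is tame and $x=X-B$, then $\E\big[f_j(x)\one\{x\ge v_{j+J}\}\big]\le\theta\eta$.
\end{lemma}
\begin{proof}
We have $f_j(x)\le J\ln\Lambda+f_{j+J}(x)$, and $f_{j+J}(x)\ge\ln2$ when $x\ge v_{j+J}$. The expectation is therefore at most $(J\log_2\Lambda+1)\phi_{j+J}(x)\le(J\log_2\Lambda+1)2^{-J}\eta$.
\end{proof}

The next lemma says that additional waiting cannot be hidden among packets that are already very late.

\begin{lemma}\label{l:gain}
For every constant $\theta>0$ there is a constant $\gamma\in(0,1]$ such that, if $B\le X\le X'$, $\phi_j(X'-X)\ge\theta\eta$ and $X'$ is tame, then $\val(X')\ge\val(X)+\gamma$.
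\end{lemma}
\begin{proof}
Write $x=X-B$, $x'=X'-B$ and $z=x'-x$. Take $J$ from Lemma~\ref{l:tail} for $\theta/2$. Since $z\le x'$, we have $\E[f_j(z)\one\{x'<v_{j+J}\}]\ge\theta\eta/2$. When $x'<v_{j+J}$,
$$
f_j(x')-f_j(x)\ \ge\ \frac{z}{v_j+v_{j+J}}\ \ge\ \frac{f_j(z)}{1+\Lambda^J}.
$$
So the value grows by at least $\theta/(2+2\Lambda^J)$.
\end{proof}

\begin{lemma}\label{l:collide}
For every constant $\delta>0$ there is a constant $\theta>0$ with the following property. Let $X,Y\ge B$ be jointly distributed, let $X$ be tame, and let $\E\big(f_j(X-B)-f_j(Y-B)\big)_+\ge\delta\eta$. Then a collision with a suitable $V$ gives $\phi_j(X'-X)+\phi_j(Y'-Y)\ge2\theta\eta$.
\end{lemma}
\begin{proof}
Take $J$ from Lemma~\ref{l:tail} for $\delta/2$, and let $V=2v_{j+J}\le2\Lambda^Jn\Delta\le U$. The event $X-B<V/2$ contributes at least $\delta\eta/2$ to the expectation in the hypothesis. On this event $X-Y<V/2$. Since $f_j$ has slope at most $1/v_j$, it follows that $a\ge\delta\eta v_j/2$. Because $\ve/\eta\le2^{-K}$, the right side of~(\ref{eq:collide}) is at least
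$$
v_j(\delta\eta/4-16\ve\Lambda^J)\ \ge\ \delta\eta v_j/8 .
$$
The function $f_j$ is concave and $f_j(V)\ge1$, so $f_j(z)\ge\min(z,V)/V$. We may take $\theta=\delta/(32\Lambda^J)$.
\end{proof}

\subsection{Making Late Packets Reproduce}

A {\em baseline cohort} is a cohort with profile $B$. We show that it can be brought up to almost the value of any other cohort.

\begin{lemma}[Doubling]\label{l:double}
Let $\delta>0$ be a constant. From a cohort with profile $Z\ge B$ and a baseline cohort, both of count $N$, the adversary can obtain in a constant number of moves a cohort of count $2N$ whose profile $W\ge B$ either is not tame or satisfies $\val(W)\ge\val(Z)-\delta$. No count falls below $N$.
\end{lemma}
\begin{proof}
Collide the two cohorts with $V=2$ and keep the mixture $W$. Let $A$ be the event that the coin chose the side of $Z$. Then
\begin{equation}\label{eq:A}
\Pr[A\mid s,B]=1/2\qquad\mbox{and}\qquad \E[f_j(W-B)\mid A]\ge\eta\,\val(Z).
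\end{equation}
We maintain~(\ref{eq:A}) while repeating the following for as long as $W$ is tame and $\val(W)<\val(Z)-\delta$.

By~(\ref{eq:A}), the mean of $f_j(W-B)$ on $A$ exceeds its mean on the complement of $A$ by at least $2\delta\eta$. Split the cohort. Couple the two copies $(W_1,A_1)$ and $(W_2,A_2)$ so that they share $(s,B)$ and $A_2$ is the complement of $A_1$. The first part of~(\ref{eq:A}) allows this. Then
$$
\E\big[\big(f_j(W_1-B)-f_j(W_2-B)\big)\one_{A_1}\big]\ge\delta\eta .
$$
Collide the copies as in Lemma~\ref{l:collide} and keep the mixture. If $c\in\{1,2\}$ is its coin, the new pair $(W,A)$ is $(W'_c,A_c)$. The tuple $(s,B,W_c,A_c)$ is distributed as the old $(s,B,W,A)$. Moreover $W'_c\ge W_c$ and $\phi_j(W'_c-W_c)\ge\theta\eta$. Hence~(\ref{eq:A}) persists, and by Lemma~\ref{l:gain} either the new profile is not tame or the value has grown by a constant $\gamma$. There are at most $1/\gamma+1$ repetitions.
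\end{proof}

We call $\delta$ the {\em loss} of the doubling. A smaller loss takes more moves, but it takes no more baseline packets. This is what will keep our choice of constants from being circular.

\begin{lemma}\label{l:copy}
Let $b\ge1$ be an integer constant, let $k\le K$, and suppose that $\sigma_k(Z-B)\ge2^{1-K}$. In a constant number of moves the adversary can multiply the count of a cohort with profile $Z$ by $2^b$, obtaining a profile $W\ge B$ with $\sigma_k(W-B)\ge\sigma_k(Z-B)/2$. The baseline cohorts used have total count less than the final count.
\end{lemma}
\begin{proof}
Double $b$ times with loss $1/(2b)$. Each time, let $j\le K$ attain the maximum in $\sigma_k$ for the current profile $Z$, and let $\eta=\phi_j(Z-B)$, so that $\val(Z)=1$. If the result is not tame, $\sigma_k$ has increased. Otherwise it has been multiplied by at least $1-1/(2b)$. Thus $\sigma_k$ never falls below half its initial value, and so $\eta=2^{-j}\sigma_k\ge4^{-K}$ throughout.
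\end{proof}

\subsection{The Recursion}

\begin{lemma}\label{l:rec}
There are constants $H$ and $F$, with $F$ a power of two, such that for $0\le k\le K$ the adversary has a procedure $\mathcal G_k$ with the following properties. It takes any cohort $(B,FN,t)$ with $N\ge F^k$ and $t+Hk+1\le\Delta/2$. It returns a cohort of count $N$ with a profile $X\ge B$ such that
$$
\sigma_k(X-B)\ge2^{-k}.
$$
It makes at most $H^{k+1}$ moves, and every cohort that it forms has depth at most $t+Hk+1$ and count at least $N/F^k$.
\end{lemma}
\begin{proof}
Procedure $\mathcal G_0$ splits down to count $N$ and advances. This gives $\phi_0(X-B)=\ln3\ge1$.

We now construct $\mathcal G_{k+1}$ from $\mathcal G_k$. All baseline cohorts are split off from its input. Call a profile $X\ge B$ {\em finished} if $\sigma_{k+1}(X-B)\ge2^{-k}$. As soon as a call, a collision or a doubling in the procedure below returns a finished profile, we raise its count to $N$ by Lemma~\ref{l:copy}, if necessary, and return the result. This loses at most a factor of $2$, as required. We use Lemmas~\ref{l:gain}--\ref{l:double} with $j=k+1$ and $\eta=2^{-2k-1}$. With this choice every unfinished profile is tame.

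\medskip\noindent{\em One call of $\mathcal G_k$.}
Suppose that we run $\mathcal G_k$ on a cohort with profile $Y\ge B$, and that its output $X\ge Y$ is unfinished. The maximum in $\sigma_k(X-Y)\ge2^{-k}$ must then be attained at $k$, since $X-B\ge X-Y$. By concavity,
$$
\phi_{k+1}(X-Y)\ \ge\ \phi_k(X-Y)/\Lambda\ \ge\ 2\eta/\Lambda .
$$
Lemma~\ref{l:gain} gives $\val(X)\ge\val(Y)+g$ for a constant $g\in(0,1]$.

\medskip\noindent{\em Constants.}
Let $\delta=g/6$. Apply Lemma~\ref{l:collide} to $\delta$, and let $\gamma$ be the constant that Lemma~\ref{l:gain} gives for the resulting $\theta$. Let $F$ be a power of two with $F\ge(2/g+1)(4/\gamma+3)+2$. None of these numbers depends on $k$.

\medskip\noindent{\em The procedure.}
Let $Y$ be a baseline cohort of count $N$. We name cohorts by their profiles, and we repeat the following {\em phase}.
\begin{itemize}
\item[(1)] Run $\mathcal G_k$ on $Y$, obtaining a cohort of count $N/F$. Double it $\log_2F$ times, with loss $\delta/\log_2F$ each time. Call the result $X$.
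\item[(2)] Let $Y$ be a new baseline cohort of count $N$.
\item[(3)] While $\val(X)-\val(Y)\ge\delta$, do the following. Split $X$ and $Y$, and collide one half of each as in Lemma~\ref{l:collide}. Keep a side whose increment has $\phi_j\ge\theta\eta$. For this side, continue with the output of the collision and abandon the unused half. For the other side, continue with the unused half. Double each of the two cohorts with loss $\gamma\delta/4$.
\end{itemize}

\noindent{\em Analysis.}
As long as nothing is finished, the collision in (3) raises one of the two values by $\gamma$. Each iteration therefore raises $\val(X)+\val(Y)$ by at least $\gamma/2$, and at most $4/\gamma$ iterations are completed in a phase. Together they lower $\val(X)$ by at most $\delta$. The doublings in (1) also lose at most $\delta$, and at the end of the phase $\val(Y)>\val(X)-\delta$. Hence a phase raises $\val(Y)$ by at least $g-3\delta=g/2$. A finished profile must appear within $2/g+1$ phases.

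A phase uses baseline cohorts of total count at most $(4/\gamma+3)N$. The initial $Y$ and the final use of Lemma~\ref{l:copy} take at most $N$ each. So an input of count $FN$ is enough.

It remains to choose $H$. Outside its calls of $\mathcal G_k$, the procedure makes at most a constant number $H_0$ of moves. The cohort $Y$ restarts from depth $t$ in (2), and it is only ever mixed with itself and with baseline cohorts. Hence every call of $\mathcal G_k$ starts from depth at most $t+H_0$, and all depths are at most $t+2H_0+Hk+1$. The number of moves is at most $H_0+(2/g+1)H^{k+1}$, and the counts are at least $(N/F)/F^k$. It suffices to take $H\ge2H_0+2/g+1+\log_2F$.
\end{proof}

\begin{proofof}{Theorem~\ref{t:game}}
Run $\mathcal G_K$ on the initial cohort. Since $n=8^K$, the play is $C$-bounded for a constant $C$. If every collision is answered, we obtain a profile with $\sigma_K(X-s)\ge2^{-K}$, that is, $\phi_K(X-s)\ge4^{-K}$. But~(\ref{eq:range}) gives $\phi_K(X-s)\le2\Delta/v_K=2\cdot8^{-K}$, a contradiction.
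\end{proofof}

\section{Implementation with Paths Fixed at Injection}\label{s:implement}

We now prove Theorem~\ref{t:implement}. We build one random injection pattern, move by move, and read off the opponent's answers from the behavior of the protocol. The moves are steps of this construction and not steps of time.

\subsection{A Sorting Lemma}

We begin with the tool that handles paths which the protocol can read. Each of $b$ packets is to receive an address from a set $\mathcal A$. An arbitrary function $\Psi$ of all the addresses assigns to each packet a {\em role} from a set $\mathcal R$. Each packet has a menu of addresses, and each address on the menu is reserved for one role. We want every packet to take an address reserved for the role that it ends up with.

\begin{lemma}\label{l:sort}
Let $\mathcal A$ and $\mathcal R$ be finite sets, let $q=|\mathcal R|$, and let $\Psi:\mathcal A^b\to\mathcal R^b$. Let the {\em entries} $(\alpha_{p\ell},\rho_{p\ell})$, for $p\in[b]$ and $\ell\in[L]$, be independent and uniform in $\mathcal A\times\mathcal R$. There is a randomized rule that reads the entries and outputs $\alpha^*\in\mathcal A^b$ such that:
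\begin{itemize}
\item[(a)] $\alpha^*$ is exactly uniform.
\item[(b)] With probability at least $1-be^{-L/q}$ the rule {\em succeeds}, that is, it also outputs indices $\ell_p$ with $(\alpha_{p\ell_p},\rho_{p\ell_p})=(\alpha^*_p,\Psi_p(\alpha^*))$ for all $p$.
\item[(c)] Given success and $\alpha^*$, each $\ell_p$ is uniform.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\xi=be^{-L/q}$. Say that $\alpha\in\mathcal A^b$ is {\em compatible} with the entries if indices as in (b) exist for it. We claim that, for every set $\mathcal B\subseteq\mathcal A^b$ of density $\mu$, some member of $\mathcal B$ is compatible with probability at least $\mu-\xi$.

We change one entry at a time, as in McDiarmid's comparison argument~\cite{McD}. Fix a role $\rho_0$. For $\mathcal J\subseteq[b]\times[L]$, say that entry $(p,\ell)$ {\em serves} $\alpha$ if $\alpha_{p\ell}=\alpha_p$ and its role is the required one. The required role is $\Psi_p(\alpha)$ if $(p,\ell)\in\mathcal J$, and $\rho_0$ otherwise. Let $E_{\mathcal J}$ be the event that some $\alpha\in\mathcal B$ is served in every row $p$.

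With probability at least $1-\xi$ every row has an entry of role $\rho_0$. The first such entries then form a uniform member of $\mathcal A^b$. Hence $\Pr[E_\emptyset]\ge\mu-\xi$.

Now add $(p,\ell)$ to $\mathcal J$, and condition on everything except $\rho_{p\ell}$. If some member of $\mathcal B$ is served in every row without this entry, the old and the new event both hold. Otherwise consider the $\alpha\in\mathcal B$ that have $\alpha_p=\alpha_{p\ell}$ and are served in all other rows. If there are none, both events fail. If there are some, the old event has probability exactly $1/q$ and the new event has probability at least $1/q$. So $\Pr[E_{\mathcal J}]$ never decreases, and the claim follows.

By the max-flow min-cut theorem (the finite case of Strassen's theorem~\cite{Str}), the claim implies that the entries can be coupled with a uniform $\alpha^*$ that is compatible with probability at least $1-\xi$. This gives (a) and (b). For (c), permute each row uniformly at random before applying the rule. The permuted entries are independent of the permutations.
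\end{proof}

\subsection{Definitions}

We use the following parameters:
$$
P=n^C,\quad T=CK+1,\quad D=n^5,\quad M=n^8U^4,\quad \zeta=\frac{\ve}{8\Delta P},\quad G=\frac n{\zeta^2},\quad \Gamma=2MSG .
$$
Let $N_0=P\Gamma^{T+1}$. There are $N_0$ packets with each injection time in $\{0,\dots,S-1\}$. Since $\Gamma=n^{O(1)}$, this makes $2^{O(K^2)}$ packets.

\paragraph{The network.}
For each {\em name} $x\in[Q]$ there is a link $(x^-,x^+)$, which we call a {\em station}. For $x\ne y$ there is also a link $(x^+,y^-)$. Thus $m=Q^2$, and a sequence of distinct names describes a simple path. Every packet will visit $T$ {\em blocks} of $D$ stations, so its path has at most $2TD\le n^6$ links. A packet that uses $(x^+,y^-)$ also uses station $x$, so admissibility need only be checked at the stations.

Names will be drawn at random. To avoid conditioning on their being distinct, we work with {\em sites}. A site is a separate copy of the station whose name it bears, and it runs the programs of the two nodes of that station. It sees a path as a sequence of names. (On illegal inputs, such as paths with repeated names, we extend the programs in any fixed way.) If all sites have distinct names, this is an execution of the protocol in the network.

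A site is either {\em private}, meaning that at most one packet visits it, or {\em shared}. The construction creates at most $Z=2^{O(K^2)}$ sites, a bound that does not depend on $Q$. We take $Q=12nPZ^2$, and we assume that the protocol has the delay guarantee stated in Theorem~\ref{t:implement}.

A site $e$ is {\em upstream} of $e'$ if $e=e'$ or if $e'$ can be reached from $e$ by following pieces of packet paths. Since information travels only with packets, the crossing times at a site are determined by the packets that visit sites upstream of it. This is where we use that the protocol is deterministic and distributed.

\paragraph{Boxes.}
A packet is either {\em retired}, in which case its whole path is fixed, or it belongs to a {\em box}. A box of depth $t$ contains $\Gamma^t$ packets with each injection time. It is a procedure with its own random {\em seed}. Its input specifies the {\em tail} of each packet, which is the sequence of names in blocks $t+1,\dots,T$. Its output specifies for each packet an integer {\em label} and a {\em head}, which is the sequence of sites in blocks $1,\dots,t$. Thus the beginning of a path is chosen as a function of the ends of all the paths in the box.

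The {\em level} of a packet is one more than the step at which it crosses the last site of its head. For $t=0$ it is the injection time. A label is {\em honest} if it is at most the level. In the {\em standard experiment}, all boxes have independent seeds and receive independent uniform inputs, and each name in a tail is placed on a new private site.

We keep track of three kinds of {\em defects}. The first is a pair of sites with the same name. Here we count the shared sites, the sites of retired packets, and all sites drawn in seeds, whether or not they are used. The names of these sites do not depend on the inputs. The second is a shared site whose packets violate $(w,1-\ve)$-admissibility. The third is a use of Lemma~\ref{l:sort} that does not succeed.

We represent a cohort $(X,N,t)$ by $N/\Gamma^t$ boxes of depth $t$. After $i$ moves the following will hold.
\begin{itemize}
\item[(I1)] For all seeds and inputs, a site upstream of a site in a head of a box is visited only by packets of that box and by retired packets. Each shared site is available to at most one box.
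\item[(I2)] In the standard experiment, the label of each packet with injection time $s$ has exactly the distribution of $X$ given $s$. In each box the expected fraction of dishonest labels is at most $i\ve/P$.
\item[(I3)] In the standard experiment, the expected number of defects is at most $(1+1/P)^i\,i\ve/(6P)$.
\end{itemize}
By (I1), the levels in a box are a function of its own seed and input. For $i\le P$ the bound in (I3) is less than $\ve/2$.

Initially all heads are empty and each label is the injection time. A split divides the boxes into two equal sets. An advance groups the boxes $\Gamma$ at a time, places the next block of each packet on new private sites whose uniform names are drawn in the seed, and adds $2$ to each label. Each level grows by at least $D\ge2$, and the expected number of new defects is at most $Z^2/Q=\ve/(12P)$. So these two moves preserve the invariants.

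\subsection{Implementing a Collision}

Consider a collision of $X$ and $Y$ with parameter $V$. We speak of $X$-packets and $Y$-packets. The {\em next block} of a packet is the first block of its tail.

\paragraph{Roles.}
Let $\mathcal R$ consist of the integers in $[-U,S+U)$ and one more role, {\em idle}. Let $q=|\mathcal R|$ and $L=nq$. A packet with an integer role $\tau$ is meant to join a queue that starts to form at time $\tau$.

A $Y$-packet with label $y$ takes a uniform role in $\{y-V+1,\dots,y\}$. An $X$-packet with injection time $s$ and label $x$ draws $y$ from the distribution of $Y$ given $s$ and $X=x$, and then draws $\tau$ uniformly from $\{y+1,\dots,y+V\}$. It takes role $\tau$ if $\tau\le x\le y+V/2$, and it is idle otherwise. The coins for these choices are added to the seeds. Let $\pi^X_s$ and $\pi^Y_s$ be the distributions of the roles in the standard experiment. For an integer $\tau$,
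\begin{equation}\label{eq:roles}
\pi^X_s(\tau)+\pi^Y_s(\tau)\ \le\ \frac{\Pr[Y<\tau\mid s]+\Pr[Y\ge\tau\mid s]}V\ =\ \frac1V .
\end{equation}

The protocol might correlate the role of a packet with a name on its path. In the standard experiment, let $\nu_p$ be the name at a uniformly random position in the next block of $p$. A name $x$ is {\em bad for} $(p,\tau)$ if
$$
\Pr[p\mbox{ has role }\tau\mid\nu_p=x]>(1+\ve)\Pr[p\mbox{ has role }\tau].
$$
Blocks are long in order to make this rare.

\begin{lemma}\label{l:bad}
The probability that $\nu_p$ is bad for $p$ and its actual role is at most $\ve$.
\end{lemma}
\begin{proof}
The $D$ names in the block are independent, so their mutual informations with the role sum to at most $\ln q$. The mutual information of $\nu_p$ and the role is therefore at most $(\ln q)/D$. By Pinsker's inequality~\cite{CT}, their joint distribution is within total variation distance $\sqrt{(\ln q)/(2D)}$ of the product of its marginals. If the bad pairs have joint probability $\mu$, their product probability is at most $\mu/(1+\ve)$. Hence $\mu\le2n\sqrt{(\ln q)/(2D)}\le\ve$.
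\end{proof}

\paragraph{Cells.}
Divide the boxes of each cohort into {\em teams} of $MS$ boxes. We divide the packets of a team into {\em half-cells}, each of which has one packet from every box and $M$ packets with every injection time. To do so, index the boxes by pairs $(h,h')\in[M]\times\mathbb Z_S$, and put the $c$th packet with injection time $s$ of box $(h,h')$ into half-cell $(s+h'\bmod S,\,c)$.

A {\em cluster} consists of one team of the deeper cohort (either cohort if the depths are equal) and of as many teams of the other cohort as hold the same number of packets. Partition the teams into clusters. In each cluster, match the half-cells of $X$ with those of $Y$ to form {\em cells}. The $2MS$ packets of a cell come from distinct boxes.

Let $I=\lceil M/((1-5\ve)VL)\rceil$. Then $I\ge n^5U^2$, and $\lambda=M/(VLI)$ lies in $[1-6\ve,1-5\ve]$. Each cell gets a new shared site $(\ell,\tau,h)$ for every $\ell\in[L]$, every integer role $\tau$ and every index $h\in\mathbb Z_I$. Their names are independent and uniform. The sites of one cell with the same $\ell$ form a {\em bank}.

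\paragraph{Menus.}
Each packet $p$ gets $L$ entries. Entry $\ell$ draws, independently and uniformly, a role $\tau\in\mathcal R$, an index $h\in\mathbb Z_I$ and a {\em marked position} in $[D]$. It proposes a block of $D$ sites. The unmarked positions hold new private sites with uniform names, and so does the marked position if $\tau$ is idle. Otherwise the entry {\em points to} the site $(\ell,\tau,h)$ of the cell of $p$, and that site is put in the marked position. There is one exception. If the name of that site is bad for $(p,\tau)$, the entry is {\em diverted}: it uses instead a new private site whose name is uniform among the names that are bad for $(p,\tau)$.

Consider a single box, without conditioning on the shared names. Its entries point into distinct banks, and diverting does not change the distribution of a name. So the pairs (sequence of names, role) of its entries are independent and uniform in $[Q]^D\times\mathcal R$. They are also independent of the marked positions.

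\paragraph{The experiment.}
Draw the seeds, the shared names and the entries. Give every packet uniform names, on new private sites, for the blocks after the next one. Once these names and its seed are fixed, the roles in a box are a function $\Psi$ of the names in the next blocks of its packets. Apply Lemma~\ref{l:sort} to $\Psi$ and the entries, separately for each box, and use $\alpha^*$ as the names of the next blocks. On success, each packet $p$ uses the sites of its entry $\ell_p$. On failure, which is a defect, it uses private sites. The boxes of other cohorts are treated as in the standard experiment.

By Lemma~\ref{l:sort}(a), {\em every box receives a uniform input that is independent of its seed}. Thus each box taken alone behaves as in the standard experiment, although the inputs of different boxes are correlated.

Add the next block to the head of each packet. Its new label is
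$$
\max\big(\mbox{old label},\ \min(\mbox{new level},\,s+\Delta)\big),
$$
which is honest if the old label was. Let $(s,X,X')$ be the injection time, the old label and the new label of a uniformly random $X$-packet, and define $(s,Y,Y')$ in the same way. This is the opponent's answer.

\paragraph{Analysis.}
We first show that the injections are very likely to be admissible, and then that the answer is legal.

\begin{lemma}\label{l:defects}
The expected number of defects in the experiment exceeds that in the standard experiment before the move by at most $\ve/(6P)$. This holds even if equal names involving the sites of tails are counted as defects.
\end{lemma}
\begin{proof}
An old defect of the first kind depends only on the seeds. Any other old defect depends on the seed and input of at most one box. So the expected number of old defects is unchanged.

A new site with an independent uniform name repeats a given earlier name with probability $1/Q$. The site of a diverted entry with $k$ bad names is created with probability $k/Q$, and then it repeats a given earlier name with probability at most $1/k$. So new defects of the first kind contribute at most $Z^2/Q=\ve/(12P)$. (We ignore the private sites used on failure, since a failure is already a defect.) Failures contribute $2^{O(K^2)}e^{-n}$.

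It remains to consider a new shared site $e=(\ell,\tau,h)$. For a packet $p$ of its cell, let $\pi_p$ be the distribution of its role. Let $g_p$ be the probability that $p$ visits $e$, given all the new shared names and given that entry $\ell$ of $p$ points to $e$. Let $x$ be the name of $e$. If $x$ is bad for $(p,\tau)$ then $g_p=0$. Otherwise the mean of $g_p$ over the other shared names is
\begin{eqnarray*}
\lefteqn{\Pr[\mbox{success},\ \ell_p=\ell\mid\mbox{entry $\ell$ has role $\tau$ and marked name $x$}]}\\
&\le&\frac{qQ}{L}\,\Pr[p\mbox{ has role }\tau,\ \nu_p=x]\ \le\ \frac qL(1+\ve)\pi_p(\tau).
\end{eqnarray*}
The first inequality uses Lemma~\ref{l:sort}(b) and (c) and the independence of the marked position.

We show that $g_p$ is concentrated by Hoeffding's argument for $U$-statistics~\cite{Hoe}. The other entries of the box of $p$ belong to distinct banks, none of which contains $e$. Fix their indices, and add a common shift $u\in\mathbb Z_I$ to all of them. Let $g_{p,u}\in[0,1]$ be defined like $g_p$, but conditioned also on the shifted indices. Apart from $x$, different shifts involve disjoint sets of shared names. Given $x$, the $g_{p,u}$ are therefore independent, and they have the same mean as $g_p$. Moreover $g_p$ is the average of $\frac1I\sum_ug_{p,u}$ over the choices of indices. By Jensen's inequality, the exponential moment bound for an average of $I$ independent variables in $[0,1]$ applies to $g_p$. So $g_p$ exceeds its mean by more than $\ve q/(VL)=\ve^2/V$ with probability at most $\exp(-2I\ve^4/V^2)\le e^{-2n}$.

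Fix shared names for which this happens for no pair $(p,e)$. Entry $\ell$ points to $e$ with probability $1/(qI)$. By~(\ref{eq:roles}), the expected number of packets with injection time $s$ that visit $e$ is at most
$$
\frac M{LI}\left((1+\ve)\big(\pi^X_s(\tau)+\pi^Y_s(\tau)\big)+\frac{2\ve}V\right)\ \le\ \lambda(1+3\ve)\ \le\ 1-2\ve .
$$
The visits to $e$ are now independent, because the packets of a cell come from distinct boxes. By a Chernoff bound, an interval of $t\ge w$ injection times contributes more than $(1-\ve)t$ visits with probability at most $e^{-\ve^2t/3}\le e^{-n/3}$. It suffices to consider intervals inside $[0,S)$. Summing over packets, sites and intervals, the new defects of the second kind contribute $2^{O(K^2)}e^{-n/3}$. Since $n=8^K$, the lemma follows.
\end{proof}

\begin{lemma}\label{l:wait}
The answer satisfies~(\ref{eq:collide}).
\end{lemma}
\begin{proof}
Call a packet {\em sound} if the sorting in its box succeeds, its chosen entry is not diverted, its old label is honest, and its new level is at most $s+\Delta$. By (I3) and Lemma~\ref{l:defects}, with probability at least $1-\ve$ there is no defect and all sites have distinct names. The experiment is then an execution of the protocol on admissible injections, so the first and last conditions hold for every packet. The second condition fails with probability at most $\ve$ by Lemma~\ref{l:bad}, and the third fails for an expected fraction at most $\ve$ by (I2). If each cohort has $\mathcal N$ packets, the expected number of unsound packets is therefore at most $6\ve\mathcal N$.

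Fix an integer $u$ with $V/2\le u<V$. Call a packet {\em early} if it has an integer role $\tau$ and its old label is at most $\tau+u$. Every $X$-packet that is not idle is early, and there are $\mathcal Na/V$ of these in expectation. A $Y$-packet is early with probability $(u+1)/V$.

A sound packet with integer role $\tau$ visits a shared site of that role. It crosses that site no sooner than its old label, which is at least $\tau$. Hence at each site at most $u+1$ sound packets have crossed by step $\tau+u$. The number of new shared sites is
$$
\frac{\mathcal N}{MS}\cdot LI(S+2U)=\frac{\mathcal N(1+2\ve)}{\lambda V}\le\frac{\mathcal N(1+9\ve)}V .
$$
So the expected number of sound early packets that cross their shared site after step $\tau+u$ is at least
$$
\mathcal N\left(\frac aV+\frac{u+1}V-\frac{(u+1)(1+9\ve)}V-6\ve\right)\ \ge\ \mathcal N\left(\frac aV-15\ve\right).
$$
For each such packet the old label is at most $\tau+u$ and the new label is greater than $\tau+u$. A packet whose label grows by $z$ is thus counted for at most $\min(z,V)$ values of $u$. Summing over the $V/2$ values of $u$ and dividing by $\mathcal N$ gives~(\ref{eq:collide}).
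\end{proof}

\subsection{Forming the New Boxes}

The adversary now chooses what to keep. Let $\Omega$ consist of the names of the new shared sites and, if one cohort is not kept, of all the random choices made for its boxes, including their tails. We will fix $\Omega$. The packets of a cohort that is not kept then have fixed paths, and we retire them. A {\em unit} is a team of the kept cohort if one cohort is kept, and a cluster if the mixture is kept.

Each unit satisfies (I1). Indeed, a packet visits at most one new shared site, and after that it visits only private sites. So no new shared site is upstream of another one or of an old head. A new shared site is available only to two teams, and their packets either lie in one unit or are retired. In particular, a large retired box may touch many small units without carrying any information from one to another. This is why a cohort kept alone does not inherit the depth of the other.

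\begin{lemma}\label{l:boxes}
We can fix $\Omega$ and group the units into boxes that represent the new cohort and satisfy (I1)--(I3).
\end{lemma}
\begin{proof}
We associate {\em statistics} with each unit. For each $s$ and each of the $2\Delta+1$ possible labels, one statistic is the expected fraction of its packets with injection time $s$ that get this new label. One more is the expected fraction of dishonest new labels. All these expectations are conditioned on $\Omega$. The statistics of different clusters are independent, and there are at least $G$ clusters. By Hoeffding's inequality, the average of a statistic over all units is within $\zeta$ of its expectation, except with probability $2e^{-2G\zeta^2}=2e^{-2n}$. This holds for all statistics together with probability at least $P/(P+1)$. So we can fix $\Omega$ such that it holds and such that the expected number of defects grows by a factor of at most $1+1/P$. With Lemma~\ref{l:defects}, this gives (I3).

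Partition the units at random into groups of $2G$ teams, or of $G$ clusters. Hoeffding's inequality also holds for sampling without replacement~\cite{Hoe}. Hence for some partition every statistic of every group is within $\zeta$ of the overall average. If $t$ is the depth of the new cohort, each group has $\Gamma^t$ packets with each injection time. We make each group a box. Its seed consists of the remaining random choices made for its packets, other than the names in blocks $t+1,\dots,T$, which are its input. If a mixture contains heads with fewer than $t$ blocks, this extends them by private sites.

Finally we make the label distributions exact. The new box renumbers the packets of each injection time by a uniformly random permutation, so that they all have the same label distribution. This distribution is within total variation distance $(2\Delta+1)\zeta$ of the one prescribed by the new profile. Using further coins, the box changes each label with at most this probability so as to obtain the prescribed distribution. The bound on the fraction of dishonest labels grows by at most $(2\Delta+3)\zeta\le\ve/P$, which gives (I2).
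\end{proof}

\begin{proofof}{Theorem~\ref{t:implement}}
In a $C$-bounded play there are at most $P$ moves, the depths are less than $T$, and the counts are powers of two of size at least $\Gamma^{T+1}$. So a next block always exists, and all the divisions into teams, clusters and boxes are exact. By Lemma~\ref{l:wait} each collision has a legal answer, and by Lemma~\ref{l:boxes} the invariants are maintained. The network has $Q^2=2^{O(K^2)}$ links and does not depend on the protocol.
\end{proofof}

\paragraph{Remarks.}
The adversary must know the function $\Psi$ in order to apply Lemma~\ref{l:sort}. This is why the argument does not apply to a protocol whose coins are hidden from it. Heavy load is used in Lemma~\ref{l:collide}, where the spare capacity $\ve$ must be small compared with $\eta$. The size of the network comes from $O(\log n)$ levels of depth, each of which multiplies the size of a box by $n^{O(1)}$.

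\section{Conclusions}

We have shown that when information travels only with the packets, a deterministic delay bound that is polynomial in $w$, $d$ and $1/\ve$ must contain a factor $2^{\Omega(\sqrt{\log m})}$. The protocol of~\cite{AFGZ} shows that a factor $m\log m$ is enough, and we do not know where between these two the truth lies. It also remains open whether delay $poly(w,d,\log m)$ can be guaranteed at each fixed rate, with an exponent that depends on the rate. Finally, our argument relies on the fact that nothing travels upstream. It would be interesting to determine how little feedback, for instance in the form of acknowledgments, allows a deterministic protocol to match the randomized bound.

\end{document}
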